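# How Fast τ Vanishes in the Homogeneous Model for Mixed Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous model of Lin and Yoshise classifies a monotone mixed complementarity problem by the limits of two variables with $\tau(t)\kappa(t)=t$. We ask what these variables measure when both tend to zero. For every continuous monotone problem whose homogeneous path exists and is bounded, we show that the curve $(1/\tau,\kappa)$ traces, within explicit constant factors, the optimal trade-off between the norm and the residual of complementary points. For such problems, the $k$th proximal point iterate has size of order $1/\tau(1/k)$, and a strictly feasible convex program has a finite value if and only if $1/\tau$ is square integrable. For convex quadratic problems over symmetric cones with an injective constraint operator, $\tau$ has the order of a rational power of $t$, and we determine all possible exponents in each of the sixteen primal-dual feasibility classes. In the linear case without strong infeasibility, the ratio $\kappa/\tau$ decides how the limit of the perturbed optimal value depends on the direction of perturbation.

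Mathematics Subject Classification: 90C22, 90C25, 90C33, 90C51, 47H05.

*Keywords:* Complementarity problem, symmetric cone, homogeneous model, weak infeasibility, duality gap, Tikhonov regularization.

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $(V,\circ)$ of rank $r$, with identity $e$ and inner product $\langle x,y\rangle=\mathrm{tr}(x\circ y)$. A map $\psi=(\psi_1,\psi_2):K\times\Re^m\to V\times\Re^m$ defines the mixed complementarity problem

$$
\text{(MiCP)}\quad \text{Find } (x,y,z)\in K\times K\times\Re^m \ \text{ with }\ F(x,y,z):=\begin{pmatrix}y-\psi_1(x,z)\\ \psi_2(x,z)\end{pmatrix}=0,\quad x\circ y=0 .
$$

Extending [1, 20], Lin and Yoshise [7] associated with it the homogeneous map

$$
F_{\rm H}(x,\tau,y,\kappa,z):=\begin{pmatrix} y-\tau\psi_1(x/\tau,z/\tau)\\ \kappa+\langle\psi(x/\tau,z/\tau),(x,z)\rangle\\ \tau\psi_2(x/\tau,z/\tau)\end{pmatrix}
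$$

and the path $(x(t),\tau(t),y(t),\kappa(t),z(t))$, $t\in(0,1]$, given by

$$
x,y\in\mathrm{int}K,\quad \tau,\kappa>0,\quad x\circ y=te,\quad \tau\kappa=t,\quad F_{\rm H}=tf^{(0)}, \tag{1}
$$

where $f^{(0)}:=F_{\rm H}(e,1,e,1,0)$. We work under the following assumption.

**Assumption 1.1.**

(i) *$\psi$ is continuous and monotone on $K\times\Re^m$.*

(ii) *The solutions of* (1) *form a bounded continuous path defined on $(0,1]$.*

Given (i), part (ii) holds if $m=0$ [20]. It also holds if $\psi$ is affine and its coefficient of $z$ has rank $m$ [7, Theorem 3.2 and Proposition 4.2]. This covers the optimality conditions of

$$
\text{(QO)}\qquad \text{Minimize } \tfrac12z^TQz+c^Tz\quad\text{subject to } b-Az\in K,
$$

where, throughout, $Q$ is symmetric positive semidefinite and $A$ is injective. We write LO for the case $Q=O$.

An accumulation point of the path with $\tau>0$ yields a solution, and one with $\kappa>0$ proves infeasibility. Table 1 of [7] lists the possible signs for the sixteen feasibility classes of a primal-dual pair of LOs. In eight of these classes both variables can vanish. The product $\tau\kappa=t$ is then divided between two vanishing factors. What determines this division, and what does it reveal?

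The answer involves the following quantity.

**Definition 1.2.** *A triple $(x,y,z)\in K\times K\times\Re^m$ is complementary if $x\circ y=0$, and feasible if $F(x,y,z)=0$. The MiCP is strongly infeasible if $\|F\|$ has a positive infimum on $K\times K\times\Re^m$. For $\lambda>0$, let*

$$
\Phi(\lambda):=\inf\big\{1+\|(x,z)\|+\lambda\|F(x,y,z)\| :\ (x,y,z)\text{ is complementary}\big\}.
$$

We write $f\lesssim g$ if $f$ is at most a constant multiple of $g$ near the limit under consideration, and $f\asymp g$ if also $g\lesssim f$. The constants may depend on the instance. Under Assumption 1.1, we prove the following.

(a) $1/\tau(t)\asymp\Phi(1/t)$, with explicit constants valid on all of $(0,1]$.

(b) The proximal point iterates satisfy $1+\|u_k\|\asymp1/\tau(1/k)$. For affine $\psi$ with the rank condition, so do the Douglas–Rachford iterates.

(c) A strictly feasible, continuously differentiable convex program has a finite optimal value if and only if $\int_0^1\tau(t)^{-2}dt<\infty$.

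(d) For the QO, $\tau(t)\asymp t^\alpha$ with $\alpha$ rational. The possible values of $\alpha$ in each class are exactly those in Table 1 below. Moving the quadratic term into a second-order cone constraint does not change $\alpha$.

(e) For an LO with neither side strongly infeasible, consider the limit of the optimal value as a relaxation of both cones is removed. According as $\kappa/\tau$ tends to zero, has order one, or tends to infinity, this limit is a finite constant, is finite and strictly monotone in the direction of relaxation, or is infinite in all directions but at most one.

Earlier work gives one-sided information. A small $\tau$ excludes solutions of moderate norm, as shown by Todd and Ye [16] and Nesterov, Todd and Ye [10]. Freund [6] related the self-dual model to the norms of nearly optimal solutions. De Klerk, Roos and Terlaky [4] and Luo, Sturm and Zhang [9] drew partial conclusions on feasibility and optimal values from sequences along which both variables vanish. Permenter, Friberg and Andersen [12] used the limit point for facial reduction. For a regularized path of the QO, Cummins, Santamaria and O'Donoghue [3, Theorem 4.7] bound $\tau$ from below when a solution exists, and $\kappa$ from below when a certificate exists. To our knowledge, no two-sided estimate was known between these two extremes.

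Our method is to compare the homogeneous path with the Tikhonov path. Describing the latter by a $K$-functional such as $\Phi$, and the domain of a convex function by square integrability, are ideas from the interpolation theory of D. Brézis [2]. Nguyen [11] recently computed Tikhonov escape rates for a class of unattained problems. The limit in (e) was introduced for semidefinite programs by Tsuchiya, Lourenço, Muramatsu and Okuno [17]. They proved its monotonicity, and later showed that it fills a finite duality gap bijectively when both singularity degrees are one [18]. Statement (e) has no restriction on the singularity degree.

Sec. 2 collects facts on the Tikhonov path. We prove (a) in Sec. 3 and (b) in Sec. 4. Sec. 5 contains (c)–(e), with two longer proofs deferred to the Appendix.

## 2. Preliminaries

Put $C:=K\times\Re^m$ and $C^*:=K\times\{0\}$, and define

$$
\mathcal M(w):=\{\psi(w)-p:\ p\in C^*,\ \langle p,w\rangle=0\}\qquad (w\in C).
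$$

This is the sum of $\psi$ and the normal cone map of $C$, so it is maximal monotone under Assumption 1.1 (i) [13, Theorem 3]. For $x,y\in K$, the conditions $x\circ y=0$ and $\langle x,y\rangle=0$ are equivalent. Hence the pairs $(w,a)$ with $a\in\mathcal M(w)$ correspond to complementary triples, with $w=(x,z)$ and $\|a\|=\|F(x,y,z)\|$.

For a maximal monotone operator $\mathcal B$ on a Euclidean space, its *Tikhonov path* is $v_t:=(I+t^{-1}\mathcal B)^{-1}(0)$. It is continuous in $t>0$ and satisfies $-tv_t\in\mathcal B(v_t)$. Set

$$
\Phi_{\mathcal B}(\lambda):=\inf\{1+\|v\|+\lambda\|a\|:\ a\in\mathcal B(v)\},
$$

so that $\Phi=\Phi_{\mathcal M}$. The next estimate is classical (cf. [2]).

**Proposition 2.1.** *For $t>0$, we have $1+\|v_t\|\le\Phi_{\mathcal B}(1/t)\le1+2\|v_t\|$.*

*Proof.* The pair $(v_t,-tv_t)$ gives the upper bound. If $a\in\mathcal B(v)$, then $\langle a/t+v_t,v-v_t\rangle\ge0$. Thus $v_t$ lies in the ball with diameter $[-a/t,v]$, and

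$$
\|v_t\|\le\tfrac12\|v-a/t\|+\tfrac12\|v+a/t\|\le\|v\|+\|a\|/t .\qquad ∎
$$

Unless stated otherwise, $v_t=(x_t,z_t)$ denotes the Tikhonov path of $\mathcal M$. Thus

$$
\psi(v_t)=p_t-tv_t,\qquad p_t=(y_t,0)\in C^*,\qquad \langle p_t,v_t\rangle=0. \tag{2}
$$

**Proposition 2.2.** *Suppose that Assumption* 1.1 (i) *holds, and let $t\downarrow0$.*

(i) *If the MiCP is solvable, then $v_t$ is bounded. Otherwise $\|v_t\|\to\infty$.*

(ii) *If the MiCP is strongly infeasible, then $t\|v_t\|$ is bounded away from zero. Otherwise $t\|v_t\|\to0$.*

(iii) *If a feasible triple exists, then $t\|v_t\|^2$ is bounded.*

*Proof.* If a solution exists, then $\Phi$ is bounded and Proposition 2.1 applies. Conversely, any accumulation point of $v_t$ is a zero of $\mathcal M$. This proves (i).

The first assertion of (ii) follows from $t\|v_t\|=\|F(x_t,y_t,z_t)\|$. For $w=(x,z)\in C$ and $y\in K$, substitute (2) into $\langle\psi(w)-\psi(v_t),w-v_t\rangle\ge0$. Since $\langle p_t,w\rangle\ge0$ and $\langle y,x_t\rangle\ge0$, we obtain

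$$
t\|v_t\|^2\le\langle\psi(w),w\rangle+\|v_t\|\big(\|F(x,y,z)\|+t\|w\|\big).
$$

Multiplying by $t$ shows that $\limsup t\|v_t\|\le\|F(x,y,z)\|$, which completes (ii). Taking a feasible triple gives (iii). ∎

We also use two standard facts.

*Growth.* A semialgebraic function of $t\downarrow0$ is either eventually zero or asymptotic to $c_0t^a$, with $c_0\ne0$ and $a$ rational (see [19]). In particular, if it is $O(\log(1/t))$, then it is bounded near zero. The cone $K$, being a cone of squares, is semialgebraic.

*Duality.* A strictly feasible convex program with a finite value has a dual optimal solution and no duality gap [14]. In particular, a pair of LOs that are both strictly feasible has a complementary optimal solution.

## 3. The Rate of the Homogeneous Path

A single use of monotonicity bounds $\tau$ from both sides. The point in the following lemma need not lie on the path.

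**Lemma 3.1.** *Suppose that Assumption* 1.1 (i) *holds. Let $x,y\in K$, $z\in\Re^m$ and $\tau,\kappa>0$. Put $t:=\tau\kappa$ and $\rho:=\tau\sqrt{1+\|v_t\|^2}$. Then*

$$
\rho+\frac1\rho\le\frac{\|F_{\rm H}(x,\tau,y,\kappa,z)\|}{t}+\|(x,\tau,z)\|. \tag{3}
$$

*Proof.* Write $w=(x,z)$, $s=(y,0)$ and $v=v_t$. Define $q$ and $q_0$ by

$$
tq=s-\tau\psi(w/\tau),\qquad tq_0=\kappa+\langle\psi(w/\tau),w\rangle .
$$

Then $\|(q,q_0)\|=\|F_{\rm H}\|/t$. By monotonicity and (2),

$$
\begin{aligned}
0&\le\langle\psi(w/\tau)-\psi(v),\,w-\tau v\rangle\\
&=tq_0-\kappa+t\langle q+w,v\rangle-\tau t\|v\|^2-\langle s,v\rangle-\langle p_t,w\rangle .
\end{aligned}
$$

The last two inner products are nonnegative. Drop them, divide by $t=\tau\kappa$, and add $\tau$ to both sides. This gives

$$
\frac1\tau+\tau(1+\|v\|^2)\le\big\langle(q+w,\,q_0+\tau),\,(v,1)\big\rangle .
$$

Division by $\|(v,1)\|$ and the Cauchy–Schwarz inequality yield (3). ∎

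**Theorem 3.2.** *Suppose that Assumption* 1.1 *holds, and put*

$$
\Gamma:=\|f^{(0)}\|+\sup_{0<t\le1}\|(x(t),\tau(t),z(t))\|.
$$

*The following hold for every $t\in(0,1]$.*

(i) $\Gamma^{-1}\le\tau(t)\sqrt{1+\|v_t\|^2}\le\Gamma$.

(ii) $\Gamma^{-1}\le\tau(t)\,\Phi(1/t)\le\sqrt5\,\Gamma$.

(iii) *Some complementary triple has $\|(x,z)\|\le\Gamma/\tau(t)$ and $\|F(x,y,z)\|\le\Gamma\kappa(t)$.*

(iv) *Every complementary triple with $1+\|(x,z)\|\le1/(2\Gamma\tau(t))$ has $\|F(x,y,z)\|\ge\kappa(t)/(2\Gamma)$.*

*Proof.* On the path, (3) bounds both $\rho$ and $1/\rho$ by $\Gamma$. This is (i). By Proposition 2.1, the ratio $\Phi(1/t)/\sqrt{1+\|v_t\|^2}$ lies in $[1,\sqrt5]$, which gives (ii). For (iii), take $(x_t,y_t,z_t)$. Finally, (ii) shows that every complementary triple satisfies

$$
\Gamma^{-1}\le\tau(t)\big(1+\|(x,z)\|\big)+\|F(x,y,z)\|/\kappa(t),
$$

and (iv) follows. ∎

Combining Theorem 3.2 (i) with Proposition 2.2 gives the extreme cases.

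**Corollary 3.3.** *Suppose that Assumption* 1.1 *holds, and let $t\downarrow0$.*

(i) *If the MiCP is solvable, then $\tau(t)\asymp1$. Otherwise $\tau(t)\to0$.*

(ii) *If the MiCP is strongly infeasible, then $\kappa(t)\asymp1$. Otherwise $\kappa(t)\to0$.*

(iii) *If a feasible triple exists, then $\tau(t)\gtrsim\sqrt t$.*

Lemma 3.1 does not use the equation $x\circ y=te$. Hence $1/\tau\asymp\Phi(1/(\tau\kappa))$ along any bounded sequence of interior iterates with $\|F_{\rm H}\|=O(\tau\kappa)$, whatever the starting point. The lemma also applies to the path of [3] for the QO with the standard barrier. There the right-hand side of (3) equals $2\sqrt{r+1}$, independently of the data.

## 4. Proximal and Splitting Iterations

The iterates of a firmly nonexpansive map on a Euclidean space converge if it has a fixed point, and otherwise diverge. Liu, Ryu and Yin [8] used this behavior to classify conic programs, and observed that the divergence can be very slow in ill-posed cases. We show that $\tau$ gives its exact order.

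Fix $\gamma>0$. The proximal point method iterates $T=(I+\gamma\mathcal M)^{-1}$.

To define the second method, suppose that $\psi(w)=Mw+d$ is monotone and that its coefficient of $z$ has rank $m$. The map $\hat M(x,z):=\gamma M(x,z)+(x,0)$ is invertible: on its kernel, monotonicity gives $x=0$, and the rank condition then gives $z=0$. For $u\in V$, let $x$ be the projection of $u$ onto $K$ and put $y:=x-u$. The Douglas–Rachford map is

$$
Tu:=u+\tilde x-x,\qquad\text{where}\quad \gamma\psi(\tilde x,\tilde z)+(\tilde x,0)=(x+y,0). \tag{4}
$$

For the QO, this is the alternating direction method of multipliers for the constraints $Az+y=b$, $y\in K$ (cf. [5]).

**Theorem 4.1.** *Suppose that Assumption* 1.1 *holds. Let $T$ be the proximal point map or, for affine $\psi$ with the rank condition, the map* (4)*. For any $u_0$, the iterates $u_k=T^ku_0$ satisfy*

$$
1+\|u_k\|\asymp1/\tau(1/k)\qquad(k\to\infty).
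$$

*Proof.* We first show that

$$
1+\|u_k\|\asymp\Phi_{\mathcal B}(k) \tag{5}
$$

whenever $T=(I+\mathcal B)^{-1}$ with $\mathcal B$ maximal monotone on a Euclidean space. Since $T$ is nonexpansive, we may assume $u_0=0$. Put $a_j:=u_{j-1}-u_j\in\mathcal B(u_j)$ and $R_k:=\max_{j\le k}\|u_j\|$. Let $v$ be the Tikhonov point of $\mathcal B$ at $t=1/k$.

From $T(v-v/k)=v$ we get $\|u_j-v\|\le\|u_{j-1}-v\|+\|v\|/k$, and hence $R_k\le3\|v\|$. On the other hand, monotonicity gives

$$
\|u_j-v\|^2-\|u_{j-1}-v\|^2\le-2\langle a_j,u_j-v\rangle\le\tfrac2k\langle v,u_j-v\rangle .
$$

Summing over $1\le j\le k$ yields $\|v\|\le2R_k$. Thus $1+R_k\asymp\Phi_{\mathcal B}(k)$ by Proposition 2.1, and (5) follows if $R_k$ is bounded.

If $R_k\to\infty$, we claim that $\|u_k\|/R_k\to1$. The argument is of the kind used for limiting directions in [15]. Choose $j=j(k)\le k$ with $\|u_j\|=R_k$. Every subsequence of the indices $k$ has a further subsequence along which $u_j/R_k$ tends to a unit vector $h$. We have $\langle a_j,u_j\rangle\le0$ by the choice of $j$, and $\|a_j\|\le\|a_1\|$ by nonexpansiveness. So for each fixed $i$,

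$$
\langle a_i,u_j-u_i\rangle\le\langle a_j,u_j-u_i\rangle\le\|a_1\|\,\|u_i\|.
$$

Dividing by $R_k$ gives $\langle a_i,h\rangle\le0$ in the limit. Therefore $\langle u_i,h\rangle$ is nondecreasing in $i$, and along the subsequence

$$
\|u_k\|\ge\langle u_k,h\rangle\ge\langle u_j,h\rangle=(1-o(1))R_k .
$$

This proves the claim and (5).

Replacing $\psi$ by $\gamma\psi$ replaces $\Phi(\lambda)$ by $\Phi(\gamma\lambda)\asymp\Phi(\lambda)$. By Theorem 3.2, it therefore suffices to show $\Phi_{\mathcal B}(k)\asymp\Phi(k)$ when $\gamma=1$. For the proximal point map, $\mathcal B=\mathcal M$.

The map (4) is the Douglas–Rachford map of the normal cone of $K$ and the monotone relation $\{(x,\psi_1(x,z)):\psi_2(x,z)=0\}$. This relation is maximal because $\hat M$ is invertible. By [5], $T=(I+\mathcal B)^{-1}$ for a maximal monotone $\mathcal B$, whose graph is $\{(Tu,u-Tu):u\in V\}$. Consequently

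$$
\Phi_{\mathcal B}(k)\asymp\inf_u\{1+\|u\|+k\|x-\tilde x\|\}.
$$

As $u$ varies, $(x,y)$ runs through all complementary pairs. For every $z$,

$$
\hat M(x-\tilde x,\,z-\tilde z)=\psi(x,z)-(y,0).
$$

Hence $\|x-\tilde x\|\lesssim\|F(x,y,z)\|$. Since $\psi$ is affine, we also have $\|u\|\lesssim1+\|(x,z)\|+\|F(x,y,z)\|$. Thus $\Phi_{\mathcal B}(k)\lesssim\Phi(k)$. Conversely, the choice $z=\tilde z$ gives $\|F(x,y,z)\|\lesssim\|x-\tilde x\|$ and $\|(x,z)\|\lesssim1+\|u\|$, so $\Phi(k)\lesssim\Phi_{\mathcal B}(k)$. ∎

## 5. Convex Optimization Problems over $K$

Consider

$$
\text{(CO)}\qquad\text{Minimize } f(z)\quad\text{subject to } g(z)\in-K,
$$

where $f$ is convex, $g$ is $K$-convex, and both are continuously differentiable on $\Re^m$. Let $p^*$ be its optimal value, and let $L(x,z)=f(z)+\langle x,g(z)\rangle$. The optimality conditions form the MiCP with $\psi=(-g,\nabla_zL)$, which is continuous and monotone [7, Proposition 5.1].

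Assumption 1.1 (ii) holds for every such $f$ if $g(z)=Az-b$ with $A$ injective. Indeed, the block $y+Az-\tau b$ of $F_{\rm H}$ supplies the $z$-boundedness and $z$-injectivity required in [7, Theorem 3.2]. The proof of the remaining monotonicity condition in [7, Proposition 4.2] uses only the monotonicity of $\psi$.

**Theorem 5.1.** *Suppose that Assumption* 1.1 *holds for the CO and that $g(\bar z)\in-\mathrm{int}K$ for some $\bar z$. Then*

$$
p^*>-\infty\iff\int_0^1\frac{dt}{\tau(t)^2}<\infty .
$$

*Proof.* By (2), $(x_t,z_t)$ is the saddle point on $K\times\Re^m$ of

$$
L_t(x,z):=L(x,z)+\tfrac t2(\|z\|^2-\|x\|^2).
$$

Let $S(t)$ be the saddle value. From $S(s)\ge L_s(x_t,z_s)$ and $S(t)\le L_t(x_t,z_s)$, we get

$$
S(s)-S(t)\ge\tfrac{s-t}{2}(\|z_s\|^2-\|x_t\|^2).
$$

Exchanging $s$ and $t$ and using the continuity of $v_t$, we conclude that

$$
S'(t)=\tfrac12(\|z_t\|^2-\|x_t\|^2). \tag{6}
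$$

Choose $\epsilon_0>0$ with $-g(\bar z)-\epsilon_0e\in K$, and put $C_0:=f(\bar z)+\frac12\|\bar z\|^2$. The inequality $S(t)\le L_t(x_t,z)$ gives, for $t\le1$,

$$
S(t)\le f(z)+\tfrac t2\|z\|^2\ \text{ for feasible } z,\qquad S(t)\le C_0-\epsilon_0\|x_t\|. \tag{7}
$$

By Theorem 3.2 (i), the integral in the statement is finite exactly when $\int_0^1\|v_t\|^2dt$ is finite. In that case $S$ is bounded by (6), and letting $t\downarrow0$ in (7) shows that $p^*>-\infty$.

Conversely, let $p^*$ be finite. There is $\bar x\in K$ with $\inf_zL(\bar x,z)=p^*$, so

$$
S(t)\ge L_t(\bar x,z_t)\ge p^*-\tfrac12\|\bar x\|^2 .
$$

By (7), both $S(t)$ and $x_t$ are bounded. Integrating (6) now gives $\int_0^1\|z_t\|^2dt<\infty$. ∎

The integral equals $\int_0^1(\kappa/\tau)\,dt/t$, and it cannot be replaced by the condition $\kappa/\tau\to0$. Take $K=\Re_+$, $g(z)=-z$ and $f(z)=-\log\log(z+3)$ for $z\ge0$, continued by its tangent for $z<0$. Then $p^*=-\infty$, but $x_t=0$ and

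$$
\frac{\kappa(t)}{\tau(t)}\asymp tz_t^2=\frac{z_t}{(z_t+3)\log(z_t+3)}\to0 .
$$

We turn to the QO. Its primal and dual constraint systems are

$$
Az+y=b,\ y\in K\qquad\text{and}\qquad Qz+A^*x+c=0,\ x\in K .
$$

Each system, considered separately, has one of four statuses:

- *strictly feasible* (SF), if it has a solution whose cone variable lies in $\mathrm{int}K$;
- *weakly feasible* (WF), if it is feasible but not strictly feasible;
- *weakly infeasible* (WI), if it is infeasible but the residual of its equation can be made arbitrarily small;
- *strongly infeasible* (SI), otherwise.

The *class* of the QO is the pair of statuses, with the primal status written first.

For $Q\ne O$, write $Q=G^TG$. Let $K_0=\{(\xi_1,\xi_2,\xi_3):\xi_1,\xi_2\ge0,\ 2\xi_1\xi_2\ge\|\xi_3\|^2\}$ be the second-order cone in orthonormal rotated coordinates. The reformulation compared with the QO in [7, Sec. 5] can be written as the LO

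$$
\text{(QO1)}\qquad\text{Minimize }\sigma+c^Tz\quad\text{subject to } b-Az\in K,\ (\sigma,1,Gz)\in K_0 .
$$

**Proposition 5.2.** *The QO and the QO1 have the same class, and their paths satisfy $\tau_{\rm QO}(t)\asymp\tau_{\rm QO1}(t)$.*

*Proof.* For any $z$, a large $\sigma$ puts $(\sigma,1,Gz)$ in $\mathrm{int}K_0$, so the primal statuses agree. The dual system of the QO1 is

$$
\xi_1=1,\qquad c+A^*x-G^T\xi_3=0,\qquad x\in K,\quad \xi\in K_0 .
$$

For any $\xi_3$, a large $\xi_2$ puts $(1,\xi_2,\xi_3)$ in $\mathrm{int}K_0$. Since $G^T$ and $Q$ have the same range, the dual statuses agree too.

With $\zeta\in K_0$ as the additional slack, the blocks of $F_{\rm H}$ for the QO1 are

$$
y+Az-\tau b,\quad \kappa+\langle b,x\rangle+c^Tz+\sigma+\xi_2,\quad \tau c+A^*x-G^T\xi_3,\quad \zeta-(\sigma,\tau,Gz),\quad \tau-\xi_1 .
$$

Extend each point of the path of the QO by

$$
\sigma:=\frac{z^TQz}{2\tau},\qquad\zeta:=(\sigma,\tau,Gz),\qquad\xi:=(\tau,\sigma,-Gz).
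$$

Then $\zeta,\xi\in K_0$, the last two blocks vanish, and the first three equal those of the QO. The second block shows that $\sigma$ is bounded. Lemma 3.1, applied to the QO1 at these points, and Proposition 2.1 give $1/\tau_{\rm QO}(t)\asymp\Phi_{\rm QO1}(1/t)$. Theorem 3.2 for the QO1 completes the proof. ∎

For a QO, the function $\Phi$ is semialgebraic and $1\le\Phi(\lambda)\lesssim\lambda$ as $\lambda\to\infty$. Hence there is a rational *exponent* $\alpha\in[0,1]$ with

$$
\Phi(\lambda)\asymp\lambda^\alpha,\qquad 1+\|v_t\|\asymp t^{-\alpha},\qquad\tau(t)\asymp t^\alpha,\qquad\kappa(t)\asymp t^{1-\alpha}. \tag{8}
$$

The next two theorems are proved in Appendices A and B.

**Theorem 5.3.** *The exponents of the QOs in each class are exactly the rational numbers in the corresponding cell of Table* 1*. Each is attained by an LO over a product of half-lines and cones of $2\times2$ positive semidefinite matrices. Moreover, every rational $\alpha\in(0,\frac12]$ is attained by such an LO with a finite positive duality gap.*

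*Table 1.* The possible exponents in $\tau(t)\asymp t^\alpha$

| | Primal SF | Primal WF | Primal WI | Primal SI |
|---|---|---|---|---|
| Dual SF | $\{0\}$ | $[0,\frac12)$ | $(\frac12,1)$ | $\{1\}$ |
| Dual WF | $[0,\frac12)$ | $[0,\frac12]$ | $(0,1)$ | $\{1\}$ |
| Dual WI | $(\frac12,1)$ | $(0,1)$ | $(0,1)$ | $\{1\}$ |
| Dual SI | $\{1\}$ | $\{1\}$ | $\{1\}$ | $\{1\}$ |

By Theorem 4.1, this is also the exact list of growth exponents of the iteration (4). If one side is strictly feasible, then $\kappa/\tau\asymp t^{1-2\alpha}$ tends to zero or to infinity according as the other side is feasible or not. Without strict feasibility, the exponent alone can decide neither feasibility nor the presence of a duality gap.

The threshold $\frac12$ still has an exact meaning in that situation. For an LO with neither side SI, define, following [17],

$$
\nu(\epsilon,\eta):=\inf\{c^Tz+\epsilon\langle e,y\rangle:\ y=b+\eta e-Az\in K\}\qquad(\epsilon,\eta>0),
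$$

$$
\nu_0(\theta):=\lim_{s\downarrow0}\nu\big(s(1-\theta),s\theta\big)\qquad(0<\theta<1).
$$

Here $\eta$ relaxes the primal cone and $\epsilon$ relaxes the dual cone. Since $\nu$ is semialgebraic, the limit exists in $[-\infty,\infty]$.

**Theorem 5.4.** *For an LO with neither side strongly infeasible, exactly one of the following holds.*

(i) *$\kappa/\tau\to0$, and $\nu_0$ is a finite constant on $(0,1)$.*

(ii) *$\kappa/\tau\asymp1$, and $\nu_0$ is finite and strictly decreasing on $(0,1)$.*

(iii) *$\kappa/\tau\to\infty$, and $\nu_0(\theta)$ is finite for at most one $\theta\in(0,1)$.*

## Appendix

### A. Proof of Theorem 5.3

By Proposition 5.2, it suffices to consider LOs, for which $F=(y+Az-b,\ A^*x+c)$.

*Symmetry.* Let $\mathcal L$ be the range of $A$, and choose $\bar c$ with $A^*\bar c=-c$. Since $A$ is injective, eliminating $z$ gives, for $\lambda\ge1$,

$$
\Phi(\lambda)\asymp\inf\big\{1+\|(x,y)\|+\lambda\,\mathrm{dist}(y,b+\mathcal L)+\lambda\,\mathrm{dist}(x,\bar c+\mathcal L^\perp)\big\},
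$$

where $(x,y)$ runs through the complementary pairs. Exchanging $(b,\mathcal L)$ with $(\bar c,\mathcal L^\perp)$ produces the *transposed* LO. It has the same exponent, and its statuses are interchanged.

*Necessity.* The MiCP is strongly infeasible exactly when one side is SI. By Corollary 3.3 and (8), this is equivalent to $\alpha=1$. Likewise, $\alpha=0$ is equivalent to solvability, which holds in class SF/SF and fails if either side is infeasible. If both sides are feasible, then $\alpha\le\frac12$ by Corollary 3.3 (iii).

Now let the primal be SF. The dual is feasible if and only if $p^*>-\infty$, and by Theorem 5.1 this is equivalent to $\alpha<\frac12$. If $\alpha=\frac12$, then (6) gives $S(t)=O(\log(1/t))$. Being semialgebraic, $S$ is then bounded. So $p^*>-\infty$ by (7), and $\alpha<\frac12$, a contradiction. Together with symmetry, this proves that each exponent lies in its cell.

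To compute exponents in examples, we use the following lemma.

**Lemma A.1.** *Suppose that an LO is primal SF and that $0<\alpha<1$. Put*

$$
S_0(t):=\min\{c^Tz+\tfrac t2\|z\|^2:\ b-Az\in K\}.
$$

*As $t\downarrow0$, we have $S_0(t)-p^*\asymp t^{1-2\alpha}$ if $\alpha<\frac12$, and $-S_0(t)\asymp t^{1-2\alpha}$ if $\alpha>\frac12$.*

*Proof.* Put $\omega:=1+t^{1-2\alpha}$. By (6) and (8), $|S(t)|\lesssim\omega$. By (7), $\|x_t\|\lesssim\omega=o(t^{-\alpha})$. Therefore $S'(t)\asymp t^{-2\alpha}$.

Let $\mu:=t\|x_t\|/\epsilon_0$, which tends to zero. Since $b-Az_t+tx_t\in K$, the point $(1-\mu)z_t+\mu\bar z$ is feasible. Also,

$$
c^Tz_t+\tfrac t2\|z_t\|^2=L_t(0,z_t)\le S(t).
$$

Convexity and (7) now give

$$
0\le S_0(t)-S(t)\le\mu\,(C_0-S(t))\lesssim t\omega^2=o(t^{1-2\alpha}).
$$

Since $S_0(t)\to p^*$, both assertions follow by integrating $S'$. ∎

*Examples.* Minimizing $z$, $0$ and $-z$ over $z\ge0$ gives problems $D_1,D_2,D_3$. Their classes are SF/SF, SF/WF and SF/SI, and their exponents are $0$, $0$ and $1$.

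For integers $0<j<n$, put $q:=j/n$ and consider the constraints

$$
\begin{pmatrix}z_{i-1}&z_i\\ z_i&z_{i+1}\end{pmatrix}\succeq0\qquad(1\le i<n). \tag{9}
$$

If $z_j>0$, they force the sequence to be positive and log-convex, so $z_j\le z_0^{1-q}z_n^q$. Positive geometric sequences satisfy (9) and give equality in this bound. Positive multiples of $(2^{i^2})_i$ satisfy (9) strictly. In the four problems below, fixed coordinates are treated as data, and the constraint operator is injective.

$E_1$: *minimize $z_0$ subject to* (9) *and $z_j=1$.* The primal is SF, and its value $0$ is not attained. Hence the class is SF/WF and $0<\alpha<\frac12$. The least objective value on $\|z\|\le R$ has order $R^{-q/(1-q)}$, so $S_0(t)\asymp t^{q/(2-q)}$. Lemma A.1 gives $\alpha=(1-q)/(2-q)$, which takes every rational value in $(0,\frac12)$.

$E_2$: *minimize $-z_j$ subject to* (9) *and $z_0=1$.* The primal is SF and unbounded. If the dual were SI, separation would give $h$ with $-Ah\in K$ and $c^Th<0$. The objective would then decrease linearly along a feasible ray, contrary to $z_j\le z_n^q$. So the class is SF/WI. The largest $z_j$ on $\|z\|\le R$ has order $R^q$, so $-S_0(t)\asymp t^{-q/(2-q)}$. Lemma A.1 gives $\alpha=1/(2-q)$, which takes every rational value in $(\frac12,1)$.

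$E_3$: *minimize $0$ subject to* (9)*, $z_0=0$ and $z_j=1$.* The primal is infeasible and the dual is feasible. For $\rho\ge1$, take the free variables and the slack matrices from the sequence $(\rho^{i-j})_i$, and put $x=0$. This triple is complementary, with residual $\rho^{-j}$ and norm $O(\rho^{n-j})$. So the primal is WI, and the choice $\lambda=\rho^n$ shows that $\alpha\le1-q$.

$E_4$: *minimize $-z_j$ subject to* (9)*, $z_0=0$ and $z_j\le1$.* The primal value is $0$. The multiplier that equals $1$ on the last constraint and $0$ elsewhere is dual feasible, with value $-1$. Combined with the geometric sequences above, it gives complementary triples showing that $\alpha\le1-q$. Along these sequences, every fixed dual feasible $x$ satisfies

$$
-\langle b,x\rangle=c^Tz+\langle x,Az-b\rangle\le-1+O(\rho^{-j}).
$$

Thus the dual value is $-1$. The gap is $1$, so the class is WF/WF.

For $n=2$ and $j=1$, we claim that $E_4$ has exponent exactly $\frac12$. Consider a complementary triple with multipliers $(X,\xi)$ and slacks $(Y,\zeta)$. Put $\delta:=\|F\|$ and $R:=1+\|(x,z)\|$. Each of

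$$
Y_{11},\quad Y_{12}-z_1,\quad Y_{22}-z_2,\quad \zeta+z_1-1,\quad X_{22},\quad \xi-1-2X_{12}
$$

has absolute value at most $\delta$. Suppose that $\delta\le\frac14$. If $\zeta=0$, then $\frac14\le Y_{12}^2\le Y_{11}Y_{22}\le\delta R$. Otherwise $\xi=0$, and $\frac9{64}\le X_{12}^2\le X_{11}X_{22}\le\delta R$. So $\delta R\ge\frac18$, which also holds when $\delta>\frac14$. Hence $\Phi(\lambda)\ge\sqrt{\lambda/2}$, proving the claim.

*Sufficiency.* For each rational $\alpha\in(0,1)$, we now have a problem $E(\alpha)$ with that exponent. Its class is SF/WF, WF/WF or SF/WI according as $\alpha<\frac12$, $\alpha=\frac12$ or $\alpha>\frac12$.

In a product of LOs, with the objectives added, the Tikhonov path is the product of the paths. The exponent is therefore the largest exponent of a factor. On each side, the status is the worst status of a factor in the order SF, WF, WI, SI. Take $E_3$ and $E_4$ with $1-q\le\alpha$, and let a prime denote transposition. The cells are filled as follows.

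- SF/SF: $D_1$.
- SF/WF: $D_2$ and the problems $E_1$.
- SF/WI: the problems $E_2$.
- WF/WF: $D_2\times D_2'$ for $\alpha=0$, and $E(\alpha)\times E_4$ for $0<\alpha\le\frac12$. The latter has a finite positive gap.
- WF/WI: $E(\alpha)\times E_3'\times D_2'$.
- WI/WI: $E(\alpha)\times E_3\times E_3'$.
- Dual SI: the product of $D_3$ with any problem of the required primal status.

Transposition gives the remaining cells. ∎

### B. Proof of Theorem 5.4

Here $\alpha<1$. Put $\beta:=\alpha/(1-\alpha)$. Fix $a\in(0,\frac12)$, and let $\epsilon,\eta\in[as,s]$ with $s$ small. The constants below may depend on $a$. The dual of the problem defining $\nu(\epsilon,\eta)$ is

$$
\text{Maximize }-\langle x-\epsilon e,\ b+\eta e\rangle\quad\text{subject to } A^*(x-\epsilon e)+c=0,\ x\in K .
$$

We claim that this perturbed pair has a complementary optimal solution $(x,y,z)$, and that

$$
1+\langle e,x+y\rangle\asymp s^{-\beta}. \tag{10}
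$$

Take $t=(\sigma s)^{1/(1-\alpha)}$ with a small constant $\sigma>0$. Using (2), put

$$
\bar x:=x_t+tA(A^*A)^{-1}z_t+\epsilon e,\qquad \bar y:=y_t-tx_t+\eta e=b+\eta e-Az_t .
$$

These points satisfy the linear equations of the perturbed pair. By (8), $t\|v_t\|\lesssim\sigma s$ with a constant independent of $\sigma$. For small $\sigma$, both $\bar x$ and $\bar y$ therefore lie in $\frac12as\,e+K$. Thus both perturbed problems are strictly feasible, and $(x,y,z)$ exists.

The pair $(\bar x,\bar y)$ is within $O(s)$ of the complementary pair $(x_t,y_t)$, whose norm is $O(s^{-\beta})$. Hence $\langle\bar x,\bar y\rangle\lesssim s^{1-\beta}$. Since $\langle x-\bar x,y-\bar y\rangle=0$ and $\langle x,y\rangle=0$,

$$
\tfrac12as\,\langle e,x+y\rangle\le\langle x,\bar y\rangle+\langle\bar x,y\rangle=\langle\bar x,\bar y\rangle\lesssim s^{1-\beta}.
$$

This is the upper bound in (10).

For the lower bound, $(x,y,z)$ is a complementary triple of the original LO with $\|F\|=O(s)$. Therefore

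$$
\lambda^\alpha\lesssim\Phi(\lambda)\lesssim1+\langle e,x+y\rangle+\lambda s .
$$

Choose $\lambda=(\sigma'/s)^{1/(1-\alpha)}$, so that $\lambda s=\sigma'\lambda^\alpha$. For a small constant $\sigma'>0$, the last term can be absorbed on the left. This proves (10).

The primal feasible set does not depend on $\epsilon$, and the dual feasible set does not depend on $\eta$. So for $\epsilon',\eta'>0$,

$$
\begin{aligned}
\nu(\epsilon',\eta)&\le\nu(\epsilon,\eta)+(\epsilon'-\epsilon)\langle e,y\rangle,\\
\nu(\epsilon,\eta')&\ge\nu(\epsilon,\eta)-(\eta'-\eta)\big(\langle e,x\rangle-r\epsilon\big).
\end{aligned} \tag{11}
$$

By (10) and (11), $\nu$ is Lipschitz on $[as,s]^2$ with constant $O(s^{-\beta})$.

Fix $0<\theta<\theta'<1$, take $a\le\frac12\min\{\theta,1-\theta'\}$, and put

$$
\Delta(s):=\nu(s(1-\theta),s\theta)-\nu(s(1-\theta'),s\theta').
$$

The Lipschitz bound gives $|\Delta(s)|\lesssim s^{1-\beta}$. Applying (11) at $(\epsilon,\eta)=(s(1-\theta),s\theta')$, with $\epsilon'=s(1-\theta')$ and $\eta'=s\theta$, gives

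$$
\Delta(s)\ge s(\theta'-\theta)\big(\langle e,x+y\rangle-r\epsilon\big).
$$

By (10), it follows that $\Delta(s)\asymp s^{1-\beta}$ whenever $\alpha>0$.

If $\alpha\le\frac12$, then $\beta\le1$. Summing the Lipschitz bound over dyadic intervals shows that $\nu(s(1-\theta),s\theta)=O(\log(1/s))$. This function of $s$ is semialgebraic, so $\nu_0(\theta)$ is finite for every $\theta\in(0,1)$.

For $\alpha<\frac12$ we have $\Delta(s)\to0$, so $\nu_0$ is constant. For $\alpha=\frac12$ we have $\Delta(s)\asymp1$, so $\nu_0(\theta)>\nu_0(\theta')$. For $\alpha>\frac12$ we have $\Delta(s)\to\infty$, so $\nu_0(\theta)$ and $\nu_0(\theta')$ cannot both be finite. Since $\kappa/\tau\asymp t^{1-2\alpha}$, these three cases are (i), (ii) and (iii). ∎
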